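# The inertia of the strain Hessian under constraints on the dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strain criterion of classical multidimensional scaling in dimension $p$ is a spectral function of the squared dissimilarities. Lewis and Trosset diagonalized its Hessian with every entry free to vary. If the inner product matrix has $p+s$ positive eigenvalues, with a gap after the $p$th, then that Hessian has $ps$ negative eigenvalues. Here the entries on the $m$ edges of a graph $G$ are held fixed, and the characteristic polynomial and inertia of the Hessian in the remaining entries are computed. For generic fixed values, at least $(p+1-w)s$ negative eigenvalues survive at every stationary point with such a gap, where $w$ is the smaller of the treewidth of $G$ and the largest $r$ with $r(r+1)/2\le m$. This bound is attained for all $s\ge1$ and $1\le w\le p+1$. For $p\le3$, minimizing strain subject to bounds on the edges of $G$ is shown to have no nonglobal minimizers, for almost all bounds, if and only if $G$ has treewidth at most $p$. For every $p$, treewidth above a fixed polynomial in $p$ produces nonglobal minimizers for an open set of bounds.

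*Keywords:* Classical multidimensional scaling; Distance geometry; Projected Hessian; Morse index; Treewidth; Prestress stability

## 1. Introduction

Classical multidimensional scaling (MDS), due to Torgerson (1952) and Gower (1966), turns a table of dissimilarities into a configuration of points by one eigendecomposition. When the table is only partly known, as in molecular conformation, Trosset (2000, 2002) proposed treating its entries as variables and minimizing the error of classical MDS. The success of this approach depends on the curvature of the error in the directions that the data leave free.

Fix $p\ge1$ and $n\ge p+2$. Let $\Delta=(\delta_{ij})$ be a symmetric $n\times n$ matrix that is hollow, i.e., has zero diagonal. Put $e=(1,\dots,1)^T$, $P=I-ee^T/n$ and $A=\tau(\Delta)=-\frac12P\Delta P$. Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be the eigenvalues of $A$ on $e^\perp$. In the Frobenius norm, the strain criterion is

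$$
F(\Delta)=\min_{Y\in\mathbb R^{n\times p}}\|A-YY^T\|^2=\sum_{k=1}^{n-1}\lambda_k^2-\sum_{j=1}^p\max(\lambda_j,0)^2 .
$$

We call $\Delta$ *separated* if $\lambda_p>\max(\lambda_{p+1},0)$, and we write $s$ for the number of $k>p$ with $\lambda_k>0$.

Lewis and Trosset (2006, Theorem 5.1) found the spectrum of the Hessian of $F$ on the space of all symmetric matrices. They took $p=3$, but the calculation is the same for any $p$. At a separated point there are $ps$ negative eigenvalues. They noted that their description of the spectrum does not survive projection onto the hollow matrices, and they left open what the negative eigenvalues imply about working in a higher dimension. Grooms et al. (2009) built a second-order algorithm for the bound-constrained problem. The second-order theory of general spectral functions was developed by Lewis and Sendov (2001) and, recently, by Ding et al. (2026).

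Constraints can remove negative eigenvalues. Let $G$ be a graph on $\{1,\dots,n\}$ with $m$ edges, and fix the *data* $b=(\delta_{ij})_{ij\in G}$. The other off-diagonal entries are free real variables, and $H_G$ denotes the Hessian of $F$ in those variables. Interlacing shows only that $H_G$ has at least $ps-m$ negative eigenvalues, which says nothing once $m\ge ps$.

The purpose of this paper is to count the negative eigenvalues that remain. The treewidth $\operatorname{tw}(G)$ is the least $t$ such that $G$ lies in a chordal graph whose cliques have at most $t+1$ vertices. Define

$$
w(G)=\min\{\operatorname{tw}(G),r\},\qquad r=\max\{k:k(k+1)/2\le m\}.
$$

Theorem 3.1 gives the characteristic polynomial and inertia of $H_G$ at any separated point. The main result, Theorem 4.1, states that for generic data at most $(w(G)-1)s$ of the $ps$ negative eigenvalues are lost at a separated stationary point, and that this is sharp. Theorem 5.1 then determines, for $p\le3$, exactly which graphs of bounds are generically free of nonglobal minimizers. It gives a weaker converse for every $p$.

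The closest earlier results concern factorized semidefinite programs. Boumal et al. (2020) and Cifuentes (2021) excluded spurious second-order points above the rank bound of Barvinok (1995) and Pataki (1998), assuming a generic cost matrix or generic constraint matrices. O'Carroll et al. (2022) showed that some such assumption is needed. In our problem these matrices are dictated by $G$, and only $b$ can be generic. Wu (2026) treated non-flat second-order points of unit-vector programs with costs of small rank-width. For the squared stress with complete and exact distances, Criscitiello et al. (2026), Criscitiello (2026) and Yan and Zhao (2026) proved that extra dimensions remove nonglobal minimizers, the last showing that one suffices. These results produce a direction of negative curvature, whereas we count such directions. Treewidth is also known to bound the dimension in which realizations *exist* (Belk and Connelly, 2007; Laurent and Varvitsiotis, 2014). We shall see that in $\mathbb R^3$ existence and the absence of nonglobal minimizers have different forbidden minors.

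## 2. Some properties of quadratic forms

We write $n_+$, $n_-$ and $n_0$ for the numbers of positive, negative and zero eigenvalues of a form, and $H^+$ for a pseudoinverse. Inner products of matrices are Frobenius. The first lemma is classical; see Maddocks (1988).

**Lemma 2.1.** *Let $H$ be self-adjoint on a Euclidean space, let $\mathcal W$ be a subspace, and let $B$ be the form of $H^+$ on $\mathcal T=\mathcal W\cap\operatorname{range}H$. The form of $H$ on $\mathcal W^\perp$ has*

$$
n_-=n_-(H)-n_-(B)-n_0(B),\qquad n_0=n_0(H)-\dim\mathcal W+\dim\mathcal T+n_0(B).
$$

*Proof.* The form factors through the orthogonal projection onto $R=\operatorname{range}H$. This projection maps $\mathcal W^\perp$ onto $R\cap\mathcal T^\perp$, with kernel of dimension $n_0(H)-\dim\mathcal W+\dim\mathcal T$. On $R$ the form is nondegenerate, and $R\cap\mathcal T^\perp$ is the $H$-orthogonal complement of $H^+\mathcal T$, on which the form is congruent to $B$.

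These two subspaces share a radical of dimension $d=n_0(B)$. Split off their nondegenerate parts. What remains of $R$ is nondegenerate, has dimension $2d$, and contains an isotropic subspace of dimension $d$. It therefore has $d$ negative eigenvalues, and both formulas follow. ∎

The second lemma uses elimination along a chordal graph, in the spirit of Fürer et al. (2020).

**Lemma 2.2.** *Let $S$ be symmetric, with off-diagonal entries supported on a graph of treewidth $t$, and let $s=n_+(S)$. There are vectors $c_1,\dots,c_s$, each with at most $t+1$ nonzero entries, such that $x^TSx\le0$ whenever $c_1^Tx=\dots=c_s^Tx=0$. Any such vectors are nonzero and orthogonal to $\ker S$.*

*Proof.* Enlarge the graph to a chordal graph with cliques of size at most $t+1$. Call a linear form *local* if it is supported on a clique. We prove the following by induction on the number of vertices. If the cross terms of a quadratic form $q$ lie on edges, and $U$ is the zero set of some local forms, then $n_+(q|_U)$ further local forms cut $U$ down to a subspace on which $q\le0$.

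Choose a vertex $v$ whose neighbors form a clique, and write

$$
q=\alpha x_v^2+2x_vc(x')+q'(x'),
$$

where $c$ is supported on those neighbors.

Suppose that a defining form of $U$ involves $x_v$. Solve it for $x_v$, and substitute in $q$ and in the other defining forms. Only neighbors of $v$ are introduced, so induction applies.

Otherwise $U=\mathbb R\times U'$, and there are three possibilities.

- If $\alpha\ne0$, apply induction to $q'-c^2/\alpha$ on $U'$, and add the form $x_v+c/\alpha$ if $\alpha>0$.
- If $\alpha=0$ and $c$ vanishes on $U'$, apply induction to $q'$ on $U'$.
- If $\alpha=0$ and $c$ does not vanish on $U'$, splitting off a hyperbolic plane gives $n_+(q|_U)=1+n_+(q'|_{U'\cap\ker c})$. Add the form $c$ and apply induction on $U'\cap\ker c$.

Finally, every nonpositive subspace for $S$ has codimension at least $s$, and remains nonpositive when $\ker S$ is added. Hence the common zero set of the $c_i$ has codimension exactly $s$ and contains $\ker S$. ∎

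## 3. The spectrum of the projected Hessian

Let $\mathcal S_0$ be the space of symmetric matrices that annihilate $e$, and let $L_{ij}=(e_i-e_j)(e_i-e_j)^T$. The map $\tau$ is an isomorphism from the hollow symmetric matrices onto $\mathcal S_0$, with inverse $\delta_{ij}=\langle A,L_{ij}\rangle$. The $m$-dimensional space

$$
\mathcal W=\operatorname{span}\{L_{ij}:ij\in G\}
$$

consists of the members of $\mathcal S_0$ whose off-diagonal entries are supported on $G$. Under $\tau$, perturbations of the free entries correspond to the orthogonal complement $\mathcal W^\perp$ in $\mathcal S_0$.

For a symmetric $S$ and a matrix $Y$ with $n$ rows, define a subspace and two forms on it:

$$
\begin{gathered}
\mathcal T=\{W\in\mathcal W:\operatorname{range}(WY)\subset\operatorname{range}S\},\\
\psi(W,W')=\langle WY,S^+W'Y\rangle,\qquad B(W,W')=\langle W,W'\rangle-2\psi(W,W').
\end{gathered}\tag{1}
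$$

Let $\Delta$ be separated. Take orthonormal eigenvectors $v_1,\dots,v_{n-1}$ of $A$ in $e^\perp$, and $v_n=e/\sqrt n$. Put

$$
YY^T=\sum_{j\le p}\lambda_jv_jv_j^T,\qquad S=A-YY^T,
$$

with $Y\in\mathbb R^{n\times p}$. Then $SY=0$ and $n_+(S)=s$. For $j\le k$, let

$$
h_{jk}=h_{kj}=\begin{cases}0&k\le p\ \text{ or }\ k=n,\\ \lambda_k/(\lambda_k-\lambda_j)&j\le p<k<n,\\ 1&p<j\le k<n.\end{cases}
$$

The numbers $h_{jk}/2$ are the eigenvalues found by Lewis and Trosset. Let $E_\alpha$ run through the matrices $e_ie_i^T$ and $(e_ie_j^T+e_je_i^T)/\sqrt2$, $ij\in G$, which span the fixed directions.

**Theorem 3.1.** *Let $\Delta$ be separated, and let $z$ of the eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ vanish. Then*

$$
\det(\zeta I-H_G)=\det\Gamma(\zeta)\prod_{j\le k}\Big(\zeta-\frac{h_{jk}}2\Big),\qquad
\Gamma_{\alpha\beta}(\zeta)=\sum_{j,k=1}^n\frac{(v_j^TE_\alpha v_k)(v_j^TE_\beta v_k)}{\zeta-h_{jk}/2},
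$$

*and*

$$
n_-(H_G)=ps-n_-(B)-n_0(B),\qquad n_0(H_G)=\frac{p(p+1)}2+pz-m+\dim\mathcal T+n_0(B).\tag{2}
$$

*Proof.* Near $A$ we have $F=\operatorname{trace}\varphi(A)^2$, where $\varphi(t)=t$ below a positive threshold in the spectral gap and $\varphi(t)=0$ above it. The gradient in $A$ is $2\varphi(A)=2S$. By the divided difference formula (Bhatia, 1997, Chapter V), the Hessian on $\mathcal S_0$ is $2H$, where $H$ multiplies the $(j,k)$ entry in the eigenbasis by $h_{jk}$.

Composing with $\tau$ gives the eigenvalues $h_{jk}/2$ on the space of all symmetric matrices. The matrix $\Gamma(\zeta)$ is the principal submatrix of the resolvent complementary to $H_G$. Jacobi's identity for complementary minors gives the determinant formula.

Next, $H_G$ is congruent to the form of $H$ on $\mathcal W^\perp$. We have $n_-(H)=ps$ and $n_0(H)=p(p+1)/2+pz$. A matrix $W\in\mathcal S_0$ lies in the range of $H$ exactly when $v_k^TWv_j=0$ for all $j\le p$ and all $v_k\in\ker S$. Thus $\mathcal W\cap\operatorname{range}H=\mathcal T$. For $W\in\mathcal T$,

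$$
\langle W,H^+W\rangle=\|W\|^2-2\sum_{j\le p<k<n,\ \lambda_k\ne0}\frac{\lambda_j}{\lambda_k}(v_k^TWv_j)^2=B(W,W).
$$

Lemma 2.1 gives (2). ∎

For example, let $G$ have no edges and let $S=0$. Let $\Pi$ project onto the span of $e$ and the columns of $Y$, and let $\circ$ denote the entrywise product. Then

$$
\zeta\big(\zeta-\tfrac12\big)\Gamma(\zeta)=\zeta I-\big(\operatorname{Diag}\Pi-\tfrac12\Pi\circ\Pi\big).
$$

So the eigenvalues of $H_G$ other than $0$ and $\frac12$ are eigenvalues of the $n\times n$ matrix in parentheses. Because $0\preceq\Pi\circ\Pi\preceq\operatorname{Diag}\Pi$, the ordered eigenvalues of that matrix are within a factor of two of the ordered leverages $\Pi_{ii}$.

## 4. The inertia at stationary points

A separated point is stationary in the free entries if and only if $S\in\mathcal W$.

**Theorem 4.1.**

1. *For every $G$ and $p$ there is a nonzero polynomial $\chi_G$ on $\mathbb R^m$ with the following property. If $\chi_G(b)\ne0$, then every separated stationary point with data $b$ satisfies*
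$$
(p+1-w(G))\,s\ \le\ n_-(H_G)\ \le\ ps.\tag{3}
$$
2. *For all $s\ge1$ and $1\le w\le p+1$, there are a graph with $w(G)=w$ and a nonempty open set of positive data, each admitting a separated stationary point with this $s$ at which the lower bound is attained.*

The upper bound follows from (2). On a subspace where $B\le0$, the form $\psi$ is positive definite. Hence

$$
n_-(H_G)\ge ps-n_+(\psi).\tag{4}
$$

We show that, for generic data, $\mathcal T$ is tangent to a family of matrices of constant rank. We then estimate $n_+(\psi)$ in two ways.

### 4.1. Generic data

We use three standard facts about semialgebraic sets (Bochnak et al., 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map has a finite partition into smooth semialgebraic manifolds on which the map is smooth. The critical values of a smooth semialgebraic map into $\mathbb R^m$ lie in a proper algebraic subset.

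Select the vectors $c_i(S)$ of Lemma 2.2 semialgebraically for $S\in\mathcal W$. Partition $\mathcal W$ into finitely many smooth semialgebraic manifolds $Z$, on each of which the inertia of $S$ is constant and the $c_i$ are smooth with constant supports. The pairs $(S,Y)\in Z\times\mathbb R^{n\times p}$ with $SY=0$ form a smooth vector bundle over $Z$. On it define

$$
\beta_Z(S,Y)=\big(\langle S+YY^T,L_{ij}\rangle\big)_{ij\in G}.
$$

Let $\chi_G\neq0$ vanish on the critical values of all the maps $\beta_Z$.

Given $W$ in the tangent space $T_SZ$, take a curve $S(t)$ in $Z$ through $S$ with velocity $W$. Let $Y(t)$ be the projection of $Y$ onto $\ker S(t)$, which is smooth because the rank is constant. Differentiating $S(t)Y(t)=0$ at $t=0$ gives

$$
WY=-S\dot Y,\qquad \psi(W,W)=\langle\dot Y,S\dot Y\rangle.\tag{5}
$$

In particular, $T_SZ\subset\mathcal T$.

**Lemma 4.1.** *If $S\in Z$, $SY=0$ and $\chi_G(\beta_Z(S,Y))\ne0$, then $\mathcal T=T_SZ$ and $B$ is nondegenerate.*

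*Proof.* A tangent vector $(\dot S,\dot Y)$ to the bundle satisfies $\dot S\in T_SZ$ and $S\dot Y=-\dot SY$. For $W\in\mathcal T$ we have $WY=SS^+WY$, so

$$
\langle W,\dot S+\dot YY^T+Y\dot Y^T\rangle=\langle W,\dot S\rangle+2\langle S^+WY,S\dot Y\rangle=B(W,\dot S).
$$

The derivative of $\beta_Z$ is onto, so the left side vanishes identically only if $W=0$. Thus $W\mapsto B(W,\cdot)$ injects $\mathcal T$ into the dual of its subspace $T_SZ$. Both assertions follow. ∎

For the next two subsections, fix a separated stationary point with $\chi_G(b)\ne0$ and $s\ge1$.

### 4.2. The estimate by treewidth

Let $t=\operatorname{tw}(G)$. Each $c_i(S)$ is orthogonal to $\ker S$, hence to $e$ and to the columns of $Y$. As its support is constant on $Z$, the vector $c_i$ moves in a fixed space $C_i$ of vectors with that support and with zero sum. We have $\dim C_i\le t$.

The space $C_i$ contains the nonzero vector $c_i(S)$, which $Y^T$ annihilates. Write $\dot c_i\in C_i$ for the derivative of $c_i$ along $W\in\mathcal T=T_SZ$. The linear map $W\mapsto Y^T\dot c_i$ then has rank at most $t-1$. The common kernel of these $s$ maps has codimension at most $(t-1)s$ in $\mathcal T$.

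For $W$ in that kernel, differentiate the identity $c_i^TY=0$ along the curve used in (5). This gives $c_i^T\dot Y=0$ for every $i$. By Lemma 2.2 and (5), $\psi(W,W)\le0$. Therefore

$$
n_+(\psi)\le(\operatorname{tw}(G)-1)s.\tag{6}
$$

### 4.3. The estimate by the number of edges

Consider the positive semidefinite matrices $X'$ such that $SX'=0$ and $X'-YY^T$ is orthogonal to $\mathcal W$. Choose one of least rank $q$, and write $X'=Y'Y'^T$ with $Y'\in\mathbb R^{n\times q}$.

Along a curve in $Z$ with velocity $W\in\mathcal T$, (5) gives

$$
\langle S(t),YY^T\rangle=\langle Y-Y(t),S(t)(Y-Y(t))\rangle=t^2\psi(W,W)+o(t^2).
$$

The same calculation applies to $Y'$, and the left side does not change because $S(t)\in\mathcal W$. So $\psi(W,W)=\langle WY',S^+WY'\rangle$ on $\mathcal T$. This is a pullback of $q$ copies of $S^+$, whence $n_+(\psi)\le qs$.

Next we use the rank reduction argument of Barvinok and Pataki. The map $W\mapsto Y'^TWY'$ takes $\mathcal W$ onto the symmetric $q\times q$ matrices. Otherwise some $Y'NY'^T\neq0$ is orthogonal to $\mathcal W$, and a suitable $Y'(I+tN)Y'^T$ is admissible with smaller rank. This map vanishes on $\mathcal T$, by (5) applied to $Y'$. Moreover, $S$ is a nonzero element of $\mathcal T$ in the radical of $\psi$. Hence

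$$
n_+(\psi)\le m-\frac{q(q+1)}2-1.
$$

If $q\le r-1$, use the first estimate. If $q\ge r$, the second is at most $r-1$, because $m\le r(r+1)/2+r$. In either case,

$$
n_+(\psi)\le(r-1)s.\tag{7}
$$

Inequalities (4), (6) and (7) prove (3) for $s\ge1$. For $s=0$ there is nothing to prove.

### 4.4. Sharpness

Let $G$ consist of $s$ disjoint copies of $K_{w+1}$ and $p+1$ isolated vertices, so that $w(G)=w$. On the $i$th clique, take the squared distances of a $w$-simplex whose centered Gram matrix has a simple least positive eigenvalue $\epsilon_i$. Let $a_i$ be the corresponding unit eigenvector, extended by zeros. Such data form a nonempty open set, and we may assume $\chi_G(b)\ne0$.

Place each clique in $\mathbb R^p$ by its first $w-1$ principal coordinates. Place the isolated vertices at the corners of a large simplex, and center the resulting configuration $Y$. With $S=\sum_i\epsilon_ia_ia_i^T$, the matrix $A=YY^T+S$ has the given data and is a separated stationary point.

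Each of the other $w-1$ positive eigenpairs $(\mu,x)$ of the $i$th clique gives an element $W=a_ix^T+xa_i^T$ of $\mathcal T$ with

$$
B(W,W)=2-2\mu/\epsilon_i<0.
$$

These elements are mutually $B$-orthogonal, so $n_-(B)\ge(w-1)s$. By (2), the lower bound in (3) is attained. This completes the proof of Theorem 4.1. ∎

### 4.5. Interpretation of the inertia

For generic data on a forest, no negative eigenvalue is lost at a separated stationary point. In general, each unit of width beyond the first costs at most one of the $p$ negative eigenvalues associated with each excess dimension. The number of points plays no role.

The exceptional data cannot be ignored. Let $p\ge2$ and $n=p+2$, and join vertices 1 and 2 to each other and to all the rest. This graph has treewidth two. Let $Y$ be centered, of rank $p$, with $y_1=y_2$. Put $v=(e_1-e_2)/\sqrt2$ and $A=YY^T+\epsilon vv^T$, with $\epsilon>0$ small. The data satisfy $\delta_{12}=2\epsilon$ and $\delta_{1k}=\delta_{2k}$ for $k>2$, which forces $Av=\epsilon v$ whatever the free entries are. So $F=\epsilon^2$ nearby and $H_G=0$, although $s=1$.

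## 5. Local minimizers under bound constraints

Now consider the problem

$$
\text{minimize }F(\Delta)\quad\text{subject to}\quad l_{ij}\le\delta_{ij}\le u_{ij}\quad(ij\in G),\tag{8}
$$

with $0<l<u$ and the other entries unconstrained. Call the bounds *generic* if $\chi_{G'}(b)\ne0$ for every spanning subgraph $G'$ and every $b$ formed by choosing one endpoint on each edge of $G'$. This excludes a proper algebraic set of bounds.

**Theorem 5.1.**

1. *For generic bounds, a local minimizer of (8) is global if its graph $G'$ of active bounds has $w(G')\le p$.*
2. *There is a nonempty open set of bounds for which (8) has minimum zero and also has a local minimizer of positive strain, in each of the following cases:*
   - *$G$ has a $K_{p+2}$ minor;*
   - *$p\le3$ and $\operatorname{tw}(G)>p$;*
   - *$\operatorname{tw}(G)\ge Cp^{10}$, where $C$ is an absolute constant.*

*In particular, if $p\le3$ or $G$ is chordal, then (8) has no nonglobal minimizers for almost all bounds if and only if $\operatorname{tw}(G)\le p$.*

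### 5.1. Reduction to separated points

A configuration $Y$ is *centered* if $Y^Te=0$.

**Lemma 5.1.** *Let the bounds be generic. Let $(A,Y)$ be a local minimizer of $\|A-YY^T\|^2$ over feasible $A=\tau(\Delta)$ and centered $Y$. Then either $\Delta$ is a global minimizer of (8) with $F(\Delta)=\|A-YY^T\|^2$, or $\Delta$ is a separated local minimizer of (8) with $s\ge1$.*

*Proof.* Put $S=A-YY^T$, and form $\mathcal W$, $\mathcal T$ and $B$ from the active graph $G'$. The first-order conditions give $S\in\mathcal W$, $SY=0$, and $\langle S,A'-A\rangle\ge0$ for all feasible $A'$.

If $S\preceq0$, then for all feasible $A'$ and all $Y'$,

$$
\langle S,A'-Y'Y'^T\rangle\ge\langle S,A\rangle=\|S\|^2.
$$

The Cauchy–Schwarz inequality gives the first alternative.

Otherwise let $\lambda>0$ be the largest eigenvalue of $S$, with unit eigenvector $v$. Let $\mu$ be the least eigenvalue of $Y^TY$, with unit eigenvector $x$. Put $y=Yx$ and $W=vy^T+yv^T$, and let $E$ be the projection of $W$ onto $\mathcal W^\perp$. Then $A+tE$ is feasible for small $t$, and

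$$
\|A+tE-(Y+tvx^T)(Y+tvx^T)^T\|^2=\|S\|^2+t^2(2\mu-2\lambda-\|E\|^2)+O(t^3).
$$

Hence $\mu\ge\lambda$. If $\mu=\lambda$, then $E=0$ and $WY=\lambda vx^T$, so $0\ne W\in\mathcal T$. But then

$$
B(W,W')=2v^TW'y-2v^TW'y=0\qquad\text{for all }W'\in\mathcal T,
$$

contrary to Lemma 4.1.

So $\mu>\lambda$. Thus $\Delta$ is separated, $s\ge1$, and $Y$ attains $F(\Delta)$. Near a separated point the optimal configuration can be chosen continuously through $Y$, so $\Delta$ is a local minimizer. ∎

A local minimizer $\Delta$ of (8), together with a $Y$ attaining $F(\Delta)$, satisfies the hypothesis of Lemma 5.1. In the second alternative $H_{G'}\succeq0$, which contradicts (3) when $w(G')\le p$. This proves part 1 of Theorem 5.1.

### 5.2. Traps and minors

Let $\mathcal Y$ be the space of configurations in $\mathbb R^p$, modulo translations of the components of $G$. On it define $\Phi(Y)=(\|y_i-y_j\|^2)_{ij\in G}$. A *trap* consists of a bounded open set $U\subset\mathcal Y$ and compact, possibly degenerate, boxes $R_k\to R$ in $[0,\infty)^m$ such that

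- $R$ meets $\Phi(U)$ but not $\Phi(\partial U)$;
- each $R_k$ meets $\Phi(\mathcal Y)$ but not $\Phi(\overline U)$.

**Lemma 5.2.** *If a connected minor of $G$ has a trap, then the conclusion of Theorem 5.1(2) holds for $G$.*

*Proof.* We first transfer the trap from the minor $G_0$ to $G$. Partition one component of $G$ into connected branch sets indexed by the vertices of $G_0$. Regard each other component as a further branch set.

Give the interval $[0,0]$ to edges inside branch sets. Give edges that represent an edge of $G_0$ the interval of that edge. Give the remaining edges $[0,L]$, with $L$ so large that this bound follows from the others. A configuration satisfies the new bounds exactly when it is constant on branch sets and satisfies the old ones. The product of $U$ with an open ball in a complementary subspace yields a trap for $G$.

Now give $\mathbb R^m$ the metric $d$ for which $W\mapsto(\langle W,L_{ij}\rangle)_{ij\in G}$ is an isometry on $\mathcal W$. For centered $Y$ and a box of bounds $R'$, the distance from $YY^T$ to the feasible set is $d(\Phi(Y),R')$. For $R'=R_k$ with $k$ large,

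$$
0<d(\Phi(\overline U),R')<d(\Phi(\partial U),R').\tag{9}
$$

These inequalities persist for nearby boxes. Perturb a configuration satisfying $R_k$ so that its points are distinct. We obtain a nonempty open set of generic bounds $0<l<u$ that satisfy (9) and are met by a configuration in $\mathbb R^p$.

For such bounds the minimum in (8) is zero. By (9), $d(\Phi(Y),R')$ has a local minimizer in $U$ with positive value. With the nearest feasible $A$, it satisfies the hypothesis of Lemma 5.1. The first alternative is impossible, so the second holds, and $s\ge1$ implies positive strain. ∎

### 5.3. Edges with two possible lengths

Suppose that $G$ is connected and has an edge $f$ with the following property. For some data $a$ on $G-f$, the realizations in $\mathbb R^p$ give $f$ exactly two squared lengths $t_1<t_2$. Such disconnected ranges were studied by Sitharam and Gao (2010).

Then $G$ has a trap. Take $R=\{a\}\times[t_1,t_2]$ and $R_k=\{a\}\times[t_1+1/k,t_2]$ for large $k$. Let $U$ be a small neighborhood of the compact set $\Phi^{-1}(a,t_1)$.

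#### 5.3.1. Case (a): $K_{p+2}$

Place $p$ points so that they span a hyperplane, and place the ends of $f$ off it. The ends lie either on the same side or on opposite sides, which gives exactly two lengths.

#### 5.3.2. Case (b): $K_{2,2,2}$ with $p=3$

We adapt a construction of Belk and Connelly (2007). Let the nonadjacent pairs be $11'$, $22'$ and $33'$, and let $f=1'2'$. Make $1,2,3$ distinct and collinear, and put $3'$ off their line. These four points are determined up to congruence and span a plane.

Put $1'$ and $2'$ off that plane. Each has three noncollinear neighbors in the plane, so each is determined up to reflection. Again $f$ has exactly two lengths.

#### 5.3.3. Case (c): a triangular grid

This graph was used by Colin de Verdière (1998) to obtain large eigenvalue multiplicities. Take vertices $z_{k,j}$ for $1\le j\le k\le p+2$, and triangles $\{z_{k,j},z_{k+1,j},z_{k+1,j+1}\}$. Delete $z_{p+2,p+2}$, and let $f$ join $z_{p+1,p+1}$ to $z_{p+2,p+1}$.

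Give each remaining triangle lengths of the form $d,d,2d$, which force $z_{k,j}$ to be the midpoint of the other two vertices. Row $k+1$ is then obtained from its first point $z$ by successive point reflections in the points of row $k$. Consequently

$$
\|z_{k+1,j}-z_{k,j}\|=\|z-x_j\|,
$$

where $x_j$ is an affine combination of $z_{k,1},\dots,z_{k,j}$ with last coefficient $\pm1$. If row $k$ is affinely independent, then $x_1,\dots,x_k$ is a basis of its affine hull, which contains all earlier rows.

For $k\le p$, choose $z$ off that hull. Row $k+1$ is then affinely independent, and the lengths determine it up to a congruence fixing the earlier rows. For $k=p+1$, the data prescribe only the distances from $z$ to $x_1,\dots,x_p$. Choose $z$ off the hyperplane that these points span. It has exactly two possible positions, and they give different lengths $\|z-x_{p+1}\|$ to $f$.

### 5.4. Two cubic graphs

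It remains to treat, for $p=3$, the Wagner graph $V_8$ and the pentagonal prism. The preceding method cannot apply to them. Indeed, Belk (2007) proved that, on either graph, edge lengths realizable in some Euclidean space are realizable in $\mathbb R^3$. We use prestress stability instead (Connelly and Whiteley, 1996).

**Lemma 5.3.** *Let $G$ be $V_8$ or the pentagonal prism. Let $M$ be symmetric, with a negative eigenvalue, nonzero diagonal entries, and nonzero off-diagonal entries exactly on $G$. Let $\mathcal K\subset\ker M$ have dimension four. Suppose that, for each $i$, the vectors in $\mathcal K$ vanishing at the three neighbors of $i$ form a line, spanned by $g_i$. Suppose also that there is a linear surjection $\nu:\mathcal K\to\mathbb R^3$ such that, with $\nu_i=\nu(g_i)$, the matrix*

$$
N=(M_{ij}\,\nu_i^T\nu_j)
$$

*has at least $3n/2-5$ positive eigenvalues. Then $G$ has a trap in $\mathbb R^3$.*

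*Proof.* Evaluations at the three neighbors of any vertex are independent on $\mathcal K$, so no coordinate vanishes identically on $\mathcal K$. After perturbing $\nu$, we may assume that its kernel is spanned by a vector $f$ with no zero entry. Choose $f_k\in\mathcal K$ with $\nu(f_k)=e_k$, and put

$$
y_i=\frac{(f_1(i),f_2(i),f_3(i))^T}{f(i)},\qquad
\Omega=\operatorname{Diag}(f)\,M\operatorname{Diag}(f).
$$

The $y_i$ affinely span $\mathbb R^3$, and $\Omega e=0$, $\Omega Y=0$. Thus $\Omega=\sum_{ij\in G}\omega_{ij}L_{ij}$, with every $\omega_{ij}\ne0$.

For some constant $\alpha_i$ we have $g_i(j)/f(j)=\alpha_i+\nu_i^Ty_j$. Also $g_i(i)=0$, because $Mg_i=0$ and $M_{ii}\ne0$. So $y_i$ and its three affinely independent neighbors lie in a plane with normal $\nu_i$. The three edge vectors at $i$ therefore satisfy only one linear relation, the one given by $\omega$.

Regard $\Phi$ for the moment as a map on $\mathbb R^{n\times3}$. By connectivity, $\omega$ spans the cokernel of $D\Phi(Y)$. Hence $\ker D\Phi(Y)$ has dimension $3n/2+1$.

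Consider the form $\langle\dot Y,\Omega\dot Y\rangle$ on this kernel. The six-dimensional space of infinitesimal rigid motions lies in its radical. The kernel contains all motions $\dot y_i=t_i\nu_i$, on which the form is congruent to $N$. By the hypothesis on $N$, the form is positive definite modulo rigid motions.

Put $a=\Phi(Y)$ and

$$
\mathcal E(a')=\omega^T(a'-a)+\kappa\|a'-a\|^2.
$$

The function $\mathcal E\circ\Phi$ is stationary at $Y$, with quadratic part $\langle\dot Y,\Omega\dot Y\rangle+\kappa\|D\Phi(Y)\dot Y\|^2$. For large $\kappa$ this is positive definite modulo rigid motions. So the congruence class of $Y$ has a bounded open neighborhood $U\subset\mathcal Y$ with $\mathcal E\circ\Phi\ge0$ on $\overline U$ and $\mathcal E\circ\Phi>0$ on $\partial U$.

Choose $x\in\mathbb R^n$ with $x^T\Omega x<0$, and let $a_k=a+k^{-1}((x_i-x_j)^2)_{ij\in G}$. Then

$$
\mathcal E(a_k)=x^T\Omega x/k+O(k^{-2})<0
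$$

for large $k$, so $a_k\notin\Phi(\overline U)$. The data $a_k$ are realized in $\mathbb R^4$, hence in $\mathbb R^3$ by Belk's theorem. Take $R=\{a\}$ and $R_k=\{a_k\}$. ∎

#### 5.4.1. Case (d): the Wagner graph

Index the vertices by $\mathbb Z_8$, and set

$$
M_{jj}=1,\qquad M_{j,j\pm1}=-\sqrt2,\qquad M_{j,j+4}=-1.
$$

At frequency $k$ the eigenvalue is $1-2\sqrt2\cos(\pi k/4)-(-1)^k$. It is negative for $k=0$ and zero for $k=\pm1,\pm2$. Let $\mathcal K$ be the real span of the latter frequencies.

An even vector $\alpha\cos(\pi j/4)+\beta\cos(\pi j/2)$ that vanishes at $j=1$ and $j=4$ is zero. On odd vectors, vanishing at the neighbors of $0$ is one nontrivial condition. So the required lines are spanned by

$$
g_i(j)=\sqrt2\sin\frac{\pi(j-i)}4-\sin\frac{\pi(j-i)}2 .
$$

The $g_i$ span $\mathcal K$, and $g_i(j)=-g_j(i)$. Hence every sequence in $\mathcal K$ has the form $(\xi(g_j))_j$ for a linear functional $\xi$. We may therefore take $\nu_j=(h_j,x_j)\in\mathbb R\times\mathbb R^2$, where

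$$
h=(1,1,\rho,-\rho,-1,-1,-\rho,\rho),\qquad\rho=\sqrt2-1,
$$

$$
x_{j+2}=-x_j,\qquad\|x_0\|=\|x_1\|=2,\qquad x_0^Tx_1=\tfrac14 .
$$

Here $h$ has frequency one, and the two coordinates of $x$ are independent sequences of frequency two.

The products $\nu_j^T\nu_{j+1}$ cycle through $\frac54$, $\rho-\frac14$, $\frac14-\rho^2$, $\rho-\frac14$, and $\nu_j^T\nu_{j+4}=4-h_j^2$. All are positive. Also $Ne=0$, because $\sum_jM_{ij}\nu_j=0$. So $N$ is the Laplacian of a connected graph with positive weights, and has the required seven positive eigenvalues.

#### 5.4.2. Case (e): the pentagonal prism

Index the vertices by $\mathbb Z_5\times\{1,2\}$. Put $\theta=2\pi/5$, $\gamma=2\cos\theta$ and

$$
M_1=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad M_2=\begin{pmatrix}2&-1\\-1&\frac12\end{pmatrix}.
$$

Let $M$ be block circulant, with blocks $D'=(M_1-M_2)/\sqrt5$ at offsets $\pm1$ and $D=M_1-\gamma D'$ at offset $0$. Since $D'$ is diagonal and nonsingular, and $D$ has no zero entry, $M$ has the required pattern.

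At frequency $k$, it acts as $M_k=D+2\cos(k\theta)D'$. This agrees with the two matrices above and gives

$$
M_0=(1+\gamma)M_1-\gamma M_2.
$$

The matrices $M_1$ and $M_2$ are positive semidefinite, with kernels spanned by $(1,1)$ and $(1,2)$. So $M_0$ has a negative eigenvalue.

Let $\mathcal K$ consist of the vectors equal to $x+x'$ on the first pentagon and $x+2x'$ on the second, where $x$ has frequency one and $x'$ has frequency two. Take $x=\alpha\cos j\theta$ and $x'=\beta\cos2j\theta$. Vanishing at the neighbors of $(0,1)$ means

$$
\alpha\cos\theta+\beta\cos2\theta=\alpha+2\beta=0,
$$

and vanishing at the neighbors of $(0,2)$ means

$$
\alpha\cos\theta+2\beta\cos2\theta=\alpha+\beta=0.
$$

Since $\cos\theta>0>\cos2\theta$, either system forces $\alpha=\beta=0$. Odd vectors again satisfy one nontrivial condition. In the coordinates $(x,x')$, we obtain $g_{(i,1)}=(\sigma_i,\sigma_i')$ and $g_{(i,2)}=(\sigma_i,\sigma_i'/2)$, where

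$$
\sigma_i(j)=\frac{\sin(j-i)\theta}{\sin\theta},\qquad\sigma_i'(j)=-\frac{\sin2(j-i)\theta}{\sin2\theta}.
$$

For $\epsilon>0$ we may thus choose $\nu$ so that

$$
\nu_{(i,a)}=(\cos i\theta,\ \sin i\theta,\ \epsilon a^{-1}\cos2i\theta),\qquad a=1,2.
$$

Then $N=N_0+\epsilon^2N_1$, where $N_0$ acts at frequency $k$ as $(M_{k-1}+M_{k+1})/2$. For $k=0,\pm1,\pm2$, these blocks are

$$
M_1,\qquad\tfrac12\big[(1+\gamma)M_1+(1-\gamma)M_2\big],\qquad\tfrac12(M_1+M_2).
$$

The last two are positive definite. So $N_0\succeq0$, with kernel spanned by $e$. Finally,

$$
e^TN_1e=\tfrac52\,(1,\tfrac12)\,M_2\,(1,\tfrac12)^T=\tfrac{45}{16}>0.
$$

Hence, for small $\epsilon$, the matrix $N$ has the required ten positive eigenvalues.

### 5.5. Completing the proof

Case (a) and Lemma 5.2 settle graphs with a $K_{p+2}$ minor. These include all chordal graphs of treewidth greater than $p$, and all graphs of treewidth greater than $p$ when $p\le2$.

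A graph of treewidth greater than three has $K_5$, $K_{2,2,2}$, $V_8$ or the pentagonal prism as a minor (Arnborg et al., 1990). Cases (a), (b), (d) and (e) supply a trap for each.

The graph of case (c) is a minor of the square grid of side $2p+4$: contract horizontal pairs in a brick pattern and delete what is not needed. Chuzhoy and Tan (2021) proved that treewidth at least $c_1g^9\log^{c_2}g$, for absolute constants $c_1,c_2$, forces a square grid minor of side $g$. Thus $\operatorname{tw}(G)\ge Cp^{10}$ suffices.

The last assertion of Theorem 5.1 follows because $w(G')\le\operatorname{tw}(G)$ for every subgraph $G'$. ∎

## 6. Concluding remarks

Lewis and Trosset observed that excess dimensions create negative curvature, and found this hard to reconcile with the practice of working in a higher dimension. Under constraints, negative curvature is what lets an algorithm leave a nonoptimal stationary point. By (3), for generic data it is present at every separated stationary point with $s>0$ once $p\ge w(G)$, and each further dimension guarantees another negative eigenvalue per excess dimension. By Theorem 5.1, one fixed dimension removes the nonglobal minimizers for a whole class of graphs, for almost all bounds, exactly when the class has bounded treewidth.

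In $\mathbb R^3$, a solvable problem need not be free of traps. Euclidean data on $V_8$ and on the pentagonal prism can always be realized in three dimensions, yet both graphs admit nonglobal minimizers for an open set of bounds.

Two questions remain. First, (3) counts negative eigenvalues without bounding their size, and Section 4.5 shows that they can vanish at exceptional data. Second, we have not determined which graphs are generically free of nonglobal minimizers when $p\ge4$. Treewidth alone cannot be the answer for large $p$, since cubic expanders with fewer than $(p+1)(p+2)/2$ edges have $w(G)\le p$ and can have treewidth of order $p^2$.
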